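\documentclass[pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Dynamics of an outlier beyond the unitary ensemble:\\
the Tracy--Widom formula for every $\beta>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $\beta$-Dyson Brownian motion with a single outlier, in the large-$N$ critical window where the bulk reaches the outlier. At $\beta=2$, the one-time law of the largest eigenvalue is given by formulas of Baik and of Tracy and Widom, built on the Hastings--McLeod solution $q$ of Painlev\'e II. We prove that both formulas extend to every real $\beta>2$. One replaces $q^2$ by an explicit random process, a self-repelling Feller diffusion, includes an It\^o term in Baik's linear system, and averages. The variance of the noise is proportional to $\beta/2-1$, which acts as a Planck constant for Painlev\'e II. As an application we compute the derivative of the Tracy--Widom $\beta$ distribution with respect to $\beta$ at $\beta=2$, in terms of the Green function of the linearized Painlev\'e II equation.
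\end{abstract}

\maketitle

\section{Introduction}
If a Dyson Brownian motion starts from a matrix of rank one, its nonzero eigenvalue stays ahead of the others for a finite time and is then absorbed by them. This is the dynamical form of the Baik--Ben Arous--P\'ech\'e transition~\cite{BBP}. Mateus, T\'ellez and van Wijland~\cite{MTW} solved this dynamics at $\beta=2$. Their solution works because the interaction between the underlying fermions is proportional to $1-\beta/2$, and they proposed to reach other values of $\beta$ by perturbing around the free point. At that point the law of the largest eigenvalue is governed by the Hastings--McLeod function~\cite{HM},
\begin{equation}\label{eq:PII}
q''=sq+2q^3,\qquad q(s)\sim\Ai(s)\quad(s\to+\infty).
\end{equation}
During the transition it is given by a formula of Baik~\cite{Baik,BR}. After the transition it is given by the Tracy--Widom formula~\cite{TW}
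\begin{equation}\label{eq:TW}
F_2(x)=\exp\Big(-\int_x^\infty(s-x)\,q(s)^2\,\dd s\Big).
\end{equation}

For general $\beta$ the limit laws were constructed by Ram\'irez, Rider and Vir\'ag~\cite{RRV} and by Bloemendal and Vir\'ag~\cite{BV}. The latter characterized them by a linear partial differential equation and verified that the Painlev\'e formulas solve it at $\beta=2,4$. They asked for an explanation of this fact, and what becomes of the structure at other values of $\beta$. Painlev\'e representations have since been developed for even integer $\beta$~\cite{Rum1,Rum2,GIKM,IP,even}. For continuously varying $\beta$ there are tail expansions~\cite{BEMN,DV,tails}, an analysis at large $\beta$~\cite{CLS}, and Feynman--Kac formulas for Laplace transforms of the edge point process~\cite{GS}.

We show that Eq.~\eqref{eq:TW} itself holds for every real $\beta>2$, as an average over a random function, and that the same is true of Baik's formula. The law of the random function is the Euclidean path integral of Eq.~\eqref{eq:PII}, with Planck constant
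\begin{equation}
\hbar=\frac\beta2-1 .
\end{equation}
Up to its sign, this is the coupling constant of the fermions. Painlev\'e II therefore appears at $\beta=2$ as a classical limit, and perturbation theory around $\beta=2$ becomes a loop expansion. We compute and justify its one-loop term for the Tracy--Widom law.

Several ingredients come from elsewhere. Lax pairs with operator entries for quantum Painlev\'e equations are a form of the confluent Knizhnik--Zamolodchikov equations~\cite{JNS,NY,BHS}. We pair two solutions whose levels differ by one. This idea is suggested by the coset construction~\cite{GKO} and by the blowup relations and quantum tau functions of gauge theory~\cite{Nek,BST}. The weight of our process is of the kind that the Ray--Knight theorem produces in the Edwards polymer model~\cite{HHK}. What is new here is the construction of a positive solution of the Lax pair, its identification with the law of the largest eigenvalue, and the resulting formulas.

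Section~\ref{sec:dbm} recalls the dynamics and states the two theorems. Section~\ref{sec:solve} contains the algebra of the solution, and Sec.~\ref{sec:asym} the asymptotic analysis that completes its proof. Section~\ref{sec:pert} is devoted to the expansion around $\beta=2$.

\section{Dyson Brownian motion and a random Hastings--McLeod function}\label{sec:dbm}

\subsection{The critical window}
Set $\theta=\beta/2=1+\hbar$. The eigenvalues obey
\begin{equation}
\dd\lambda_j=\frac1N\sum_{l\ne j}\frac{\dd t}{\lambda_j-\lambda_l}+\sqrt{\frac{2}{\beta N}}\,\dd B_j,
\qquad \lambda(0)=(\lambda_0,0,\dots,0),\quad\lambda_0>0,
\end{equation}
and the transition takes place at $t^*=\lambda_0^2$. At a fixed time, $\sqrt{N/t}\,\lambda(t)$ is distributed as the spectrum of the tridiagonal matrix of Ref.~\cite{DE} with its first diagonal entry shifted by $b=\lambda_0\sqrt{N/t}$. Indeed, both have a density proportional to
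$\prod_{i<j}|x_i-x_j|^\beta\,\ee^{-\beta\sum x_j^2/4}\;\EE\,\ee^{\theta b\sum d_jx_j}$,
where $(d_j)$ is a Dirichlet$(\theta,\dots,\theta)$ vector~\cite{DE,BF,For}.

After a rescaling, Theorems 1.5 and 1.7 of Ref.~\cite{BV} therefore state the following. For all $x,w\in\RR$ the limit
\begin{equation}\label{eq:Fdef}
F(x,w)=\lim_{N\to\infty}\mathrm{Prob}\Big(\lambda_{\max}(t)\le\sqrt t\,\big[2+x(\theta N)^{-2/3}\big]\Big),
\qquad t=t^*\big[1+2w(\theta N)^{-1/3}\big],
\end{equation}
exists. It is the unique bounded solution of
\begin{gather}
\theta\,\partial_xF+\partial_w^2F+(x-w^2)\,\partial_wF=0,\label{eq:BV}\\
F\to1\ \text{ as }x,w\to+\infty\text{ together},\qquad
F\to0\ \text{ as }w\to-\infty\text{ with }x\text{ bounded above}.\label{eq:BC}
\end{gather}
Moreover $F(x,\infty):=\lim_{w\to\infty}F(x,w)$ equals $F_\beta(\theta^{-2/3}x)$, where $F_\beta$ is the Tracy--Widom $\beta$ distribution function of Ref.~\cite{RRV}. The variable $w$ is the physical time elapsed since $t^*$, in critical units.

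\subsection{Statement of the results}
Let $\beta>2$. For large $L$ choose any $y_L=L/2+O(1)$, and let $\PP^0$ be the law of the Feller diffusion
\begin{equation}\label{eq:feller}
\dd Y(s)=\sqrt{2\hbar Y(s)}\,\dd B(s),\qquad s\ge-L,\qquad Y(-L)=y_L .
\end{equation}
It reaches $0$ at a finite time $\zeta$ and stays there. Define a probability measure by
\begin{equation}\label{eq:gibbs}
\dd\PP_L\ \propto\ \exp\Big(-\int_{-L}^\infty V(s,Y(s))\,\dd s\Big)\,\dd\PP^0,
\qquad V(s,y)=\frac{sy+y^2}{\hbar}.
\end{equation}
The weight is positive and bounded. In terms of $u=\sqrt Y$, the formal action of $\PP_L$ is $\hbar^{-1}\int(u'^2+su^2+u^4)\,\dd s$ at leading order in $\hbar$. Its Euler--Lagrange equation is Painlev\'e II.

Along each path, solve the linear system
\begin{equation}\label{eq:fg}
f'=u\,g,\qquad g'=u\,f+\Big(\frac{\hbar}{4u^2}-w\Big)g,\qquad f(-L)=1,\quad g(-L)=0,
\end{equation}
on $[-L,\zeta)$. The function $f$ is increasing, and we set $f(s)=f(\zeta-)$ for $\zeta\le s\le\infty$.

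\begin{theorem}\label{th:main}
Let $\beta>2$ be real.

(a) As $L\to\infty$, $\PP_L$ converges weakly, for the locally uniform topology, to a law $\PP$ on continuous functions $Y:\RR\to[0,\infty)$ that does not depend on the choice of $y_L$. For every $x\in\RR$,
\begin{equation}\label{eq:mainTW}
F_\beta(\theta^{-2/3}x)=\EE\exp\Big(-\int_x^\infty(s-x)\,Y(s)\,\dd s\Big).
\end{equation}

(b) For all $x,w\in\RR$,
\begin{equation}\label{eq:mainBBP}
F(x,w)=\lim_{L\to\infty}\frac{\EE_L\Big[f(x)\exp\big(-\int_x^\infty(s-x)\,Y(s)\,\dd s\big)\Big]}{\EE_L\big[f(\infty)\big]} .
\end{equation}
\end{theorem}

If one puts $\hbar=0$ and $Y=q^2$, Eq.~\eqref{eq:mainTW} becomes Eq.~\eqref{eq:TW}. Equation~\eqref{eq:fg} then becomes one half of the Lax pair of Painlev\'e II, and Eq.~\eqref{eq:mainBBP} becomes Baik's formula.

For the second result we need the linearization of Eq.~\eqref{eq:PII},
\begin{equation}
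\mathcal L=-\partial_s^2+s+6q(s)^2\qquad\text{on }L^2(\RR).
\end{equation}
Recall that $q$ is positive and decreasing, and that $q(s)^2=|s|/2+O(s^{-2})$ as $s\to-\infty$~\cite{HM,TW}. The potential of $\mathcal L$ thus tends to $+\infty$ at both ends. Also $\mathcal L-4q^2\ge0$, because this operator annihilates the positive function $q$. Hence $\mathcal L$ has a bounded inverse $G$ with a continuous kernel $G(s,t)$.

\begin{theorem}\label{th:pert}
For each $x\in\RR$, $F_\beta(x)$ is differentiable in $\beta$ at $\beta=2$. Let $J(s)=(s-x)_+$ and
$k(s)=q(s)^2\int_{-\infty}^s q(t)^{-3}\,[G(qJ)](t)\,\dd t$. Then
\begin{equation}\label{eq:oneloop}
\frac{\partial\ln F_\beta(x)}{\partial\beta}\Big|_{\beta=2}
=\frac x3\int_x^\infty q^2\,\dd s
+\frac12\int_\RR qJ\;G(qJ)\,\dd s
+6\int_\RR k'(s)\,q(s)^2\,G(s,s)\,\dd s .
\end{equation}
\end{theorem}

As a check, which plays no role in the proofs, one can insert the leading WKB forms of $q$ and $G$ in Eq.~\eqref{eq:oneloop}. This gives $-|x|^3/24+\frac{\sqrt2}{6}|x|^{3/2}$ as $x\to-\infty$, and $(1-F_2)\big(\frac23x^{3/2}+\frac34\ln x\big)$ as $x\to+\infty$. Both agree with the tails of Refs.~\cite{BEMN,DV}. In each case the second term comes from the last integral.

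\section{Solving the dynamics for $\beta>2$}\label{sec:solve}
In this section and the next, $\hbar>0$ is fixed, and the constants $C,c>0$ may depend on it.

\subsection{An evolution equation for two measures}
Define a pair $\Phi_s=(\mu_s,\nu_s)$ of measures on $[0,\infty)$ by
\begin{equation}\label{eq:munu}
\langle\mu_s,\varphi\rangle=\EE^0\big[\ee^{-\int_{-L}^sV}f(s)\,\varphi(Y(s))\big],\qquad
\langle\nu_s,\varphi\rangle=\EE^0\big[\ee^{-\int_{-L}^sV}u(s)g(s)\,\varphi(Y(s));\,s<\zeta\big].
\end{equation}
Expand the solution of Eq.~\eqref{eq:fg} in powers of its off-diagonal terms. All terms are nonnegative. An interval $[s,s']$ spent in the second component contributes the factor
\[
Y(s)\,\ee^{-w(s'-s)}\times\Big[\frac{u(s')}{u(s)}\exp\Big(\int_s^{s'}\frac{\hbar\,\dd t}{4Y(t)}\Big)\mathbf 1_{s'<\zeta}\Big].
\]
By Girsanov's theorem, the bracket is the density that adds a drift $\hbar$ to Eq.~\eqref{eq:feller}. Here we use that the new process, a multiple of a squared Bessel process of dimension $2$, does not reach $0$~\cite{RY}.

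Consequently $\Phi_s$ is the image of $(\delta_{y_L},0)$ under the following positive kernel. Run $\dd Y=\hbar\sigma\,\dd s+\sqrt{2\hbar Y}\,\dd B$, where $\sigma\in\{0,1\}$ jumps from $0$ to $1$ at rate $Y$ and from $1$ to $0$ at rate $1$. Weight the path by
\[
\exp\int\big[-V+(1-\sigma)Y+\sigma(1-w)\big]\dd s ,
\]
which is bounded on bounded intervals. Then $\mu_s$ and $\nu_s$ are the weighted laws of $Y(s)$ on $\{\sigma=0\}$ and on $\{\sigma=1\}$.

By a \emph{solution} we mean the image of any pair of finite signed measures under this kernel. For a positive solution, the total mass $|\Phi_s|$ obeys
\begin{equation}\label{eq:mass}
\frac{\dd}{\dd s}|\Phi_s|=\langle\mu_s,y-V\rangle+\langle\nu_s,1-w-V\rangle .
\end{equation}
We use the label $w=\infty$ for the problem without jumps, in which $\sigma\equiv0$, $\nu\equiv0$ and $f\equiv1$.

Regard measures as distributions on $\RR$ supported in $[0,\infty)$, and introduce the operators
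\begin{equation}
p=-\hbar\,\partial_y,\qquad [y,p]=\hbar,\qquad H=p^2y-sy-y^2 .
\end{equation}
For finite $w$, solutions satisfy $\partial_s\Phi=\sA\Phi$, where $\sA$ is the first of the two matrices
\begin{equation}\label{eq:lax}
\sA=\frac H\hbar+\begin{pmatrix}0&1\\ y&p-w\end{pmatrix},\qquad
\sB=\begin{pmatrix}y&-(p+w)\\ (p-w)y&w^2-s-y\end{pmatrix}.
\end{equation}

Let $\cS$ be the Schwartz space on $[0,\infty)$, with no boundary condition at $0$. Let $\cM$ be the space of pairs $\mu=\hat\mu\,\dd y+\mu^{0}\delta_0$, $\nu=\hat\nu\,\dd y$, with $\hat\mu,\hat\nu\in\cS$ and $\mu^0\in\RR$. Both $\sA$ and $\sB$ preserve $\cM$; in the second row of $\sA$, the atoms of $H\nu/\hbar$ and $p\nu$ cancel. Their transposes preserve $\cS^2$. On $\cM$ the evolution reads
\begin{equation}\label{eq:dens}
\partial_s\hat\mu=\hbar(y\hat\mu''+2\hat\mu')-V\hat\mu+\hat\nu,\qquad
\partial_s\hat\nu=\hbar(y\hat\nu''+\hat\nu')-(V+w)\hat\nu+y\hat\mu,\qquad
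\partial_s\mu^0=\hbar\hat\mu(0).
\end{equation}
Appendix~\ref{app:reg} shows that the forward evolution preserves $\cM$, that the backward evolution of test functions preserves $\cS^2$, and that both are smooth in $s$ and $w$.

\subsection{The Lax pair}
The matrix $\sB$ will generate the evolution in the physical time $w$. The relation $\theta=1+\hbar$ is what makes the second part of the next lemma true.

\begin{lemma}\label{lem:lax}
(i) If $\Phi_s(w)$ is a family of solutions in $\cM$, smooth in $w$, then $(\partial_w-\sB)\Phi$ is also a solution.

(ii) Suppose that a family of solutions $\Phi=(\mu,\nu)$ satisfies $\partial_w\Phi=\sB\Phi$ when tested against $\cS^2$. Let $\chi_s\in\cS$ solve
\begin{equation}\label{eq:chi}
\theta\,\partial_s\chi_s=-\big(\hbar y\,\partial_y^2-V(s,y)\big)\chi_s .
\end{equation}
Then $(x,w)\mapsto\langle\mu_x(w),\chi_x\rangle$ solves Eq.~\eqref{eq:BV}.
\end{lemma}

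\begin{proof}
We have $[y,H]=2\hbar\,py$ and $[p,H]=\hbar(s+2y-p^2)$. Therefore
\[
\frac1\hbar[\sB,H]=
\begin{pmatrix}2py&p^2-s-2y\\ (p^2-2wp+s+2y)y&-2py\end{pmatrix}
=-\Big[\sB,\begin{pmatrix}0&1\\ y&p-w\end{pmatrix}\Big],
\]
where the second equality follows by multiplying the matrices. Thus $[\sA,\sB]=0$. Since $\partial_w\sA=\partial_s\sB=\mathrm{diag}(0,-1)$, the operators $\partial_s-\sA$ and $\partial_w-\sB$ commute. This proves (i).

For (ii), the two entries in the first row of $\partial_w\sB+\sB^2+(s-w^2)\sB$ are
\[
y^2-(p^2-w^2)y+(s-w^2)y=-H,\qquad -1-y(p+w)+(p+w)y=-\theta .
\]
Hence $[\partial_w^2+(s-w^2)\partial_w]\mu=-H\mu-\theta\nu$. The operator in parentheses in Eq.~\eqref{eq:chi} is the transpose of $H/\hbar$, so
\[
\theta\,\partial_s\langle\mu,\chi\rangle=\frac{\theta-1}{\hbar}\langle H\mu,\chi\rangle+\theta\langle\nu,\chi\rangle=\langle H\mu+\theta\nu,\chi\rangle .
\]
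The two contributions cancel.
\end{proof}

The initial condition $(\delta_{y_L},0)$ does not satisfy $\partial_w\Phi=\sB\Phi$. We show next that the evolution forgets its initial condition as $L\to\infty$, up to a scalar factor. Together with part (i), this forces the second Lax equation to hold in the limit.

\section{Asymptotic analysis of the evolution}\label{sec:asym}

\subsection{Large positive $s$}

\begin{lemma}\label{lem:late}
For each $W\ge0$ there are $\kappa,s_1,C>0$ with the following property. For $w\in[-W,\infty]$ and any positive solution, put
$\Lambda(s)=\langle\mu_s,1-\ee^{-\kappa y}\rangle+\langle\nu_s,1+\ee^{-\kappa y}\rangle$.
Then $\cZ(\Phi)=\lim_{s\to\infty}\langle\mu_s,1\rangle$ exists, and for $s_1\le s\le s'$,
\[
\Lambda(s')\le\ee^{-(s'-s)}\Lambda(s),\qquad |\cZ(\Phi)-\langle\mu_s,1\rangle|\le Cs\,\Lambda(s).
\]
\end{lemma}

\begin{proof}
Let $\varphi=(\varphi_0,\varphi_1)=(1-\ee^{-\kappa y},1+\ee^{-\kappa y})$. Then
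\[
\sA^{t}\varphi=\big(-\hbar\kappa^2y\,\ee^{-\kappa y}-V\varphi_0+y\varphi_1,\ \
\hbar\kappa(\kappa y-1)\ee^{-\kappa y}-(V+w)\varphi_1+\varphi_0\big).
\]
For $\kappa y\le1/2$ and $s\ge0$, the entries are at most $(2-\hbar\kappa^2/2)y$ and $-\hbar\kappa/4+2W+1$. For $\kappa y\ge1/2$ and $s\ge0$, they are at most $-V/3+2y$ and $\hbar\kappa-V+2W+1$. Choosing first $\kappa$ and then $s_1$ large, we obtain $\sA^t\varphi\le-\varphi-c\,(y+y^2,0)$ for $s\ge s_1$. For $w=\infty$, keep only the first entry and drop $y\varphi_1$.

It follows that $\Lambda'\le-\Lambda-c\langle\mu_s,y+y^2\rangle$, which gives the first bound. The derivative of $\langle\mu_s,1\rangle$ is $\langle\nu_s,1\rangle-\langle\mu_s,V\rangle$, and its absolute value is at most $-Cs\Lambda'(s)$. An integration by parts gives the second bound.
\end{proof}

For the Feller diffusion started from $y$ at time $0$, define
\begin{equation}
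\chi_x(y)=\EE_y\exp\Big(-\int_0^\infty V(x+\theta t,Y(t))\,\dd t\Big),
\end{equation}
and let $\chi^0_x$ be the same function with $\theta$ replaced by $1$. Both are strictly positive. The proof of Lemma~\ref{lem:late} for $w=\infty$ applies to both potentials, with two consequences. First, $1-\chi_x$ and $1-\chi_x^0$ lie between $0$ and $Cx(1-\ee^{-\kappa y})$ for $x\ge s_1$. Second, let $\chi^T_x\in\cS$, $x\le T$, be the solution of Eq.~\eqref{eq:chi} with $\chi^T_T=\ee^{-\kappa y}$. Then $\chi_x^T\to\chi_x$ as $T\to\infty$, uniformly in $y$ and locally uniformly in $x$.

For a positive solution on $[s_0,\infty)$, we now have, uniformly in $w\ge-W$ as $s\to\infty$,
\begin{equation}\label{eq:Z}
\langle\mu_s,\ee^{-\kappa y}\rangle,\quad\langle\mu_s,\chi_s\rangle,\quad\langle\mu_s,\chi^0_s\rangle
\;=\;\cZ(\Phi)+O\big(s\,\ee^{-s}|\Phi_{s_0}|\big).
\end{equation}
The last of the three pairings is nondecreasing in $s$, so $\cZ(\Phi)>0$ if $\Phi\ne0$.

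Since $V(x+\theta t,y)=V(x+t,y)+ty$, the Markov property and monotone convergence give, for the solution~\eqref{eq:munu},
\begin{equation}\label{eq:ratio}
\frac{\EE_L\big[f(x)\,\ee^{-\int_x^\infty(s-x)Y\dd s}\big]}{\EE_L[f(\infty)]}=\frac{\langle\mu_x,\chi_x\rangle}{\cZ(\Phi)} .
\end{equation}
For $s_0\le x$, the numerator and denominator on the right are pairings of $\Phi_{s_0}$ with uniform limits of functions in $\cS^2$. They are therefore continuous along sequences of positive $\Phi_{s_0}$ that have bounded mass and converge against $\cS^2$.

\subsection{Large negative $s$: loss of memory}
The first two equations in~\eqref{eq:dens} are symmetric for the inner product $(\cdot,\cdot)$ associated with
$\|\Phi\|^2=\int(y\hat\mu^2+\hat\nu^2)\,\dd y$.
This seminorm ignores the atom. We write these equations as $\partial_s\Phi=-K_s\Phi$, where
\begin{equation}\label{eq:form}
(\Phi,K_s\Phi)=\int\big[\hbar y^2\hat\mu'^2+\hbar y\hat\nu'^2+V(y\hat\mu^2+\hat\nu^2)+w\hat\nu^2-2y\hat\mu\hat\nu\big]\dd y .
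\end{equation}
For $s<0$ let $a=\sqrt{|s|/2}$. Under the isometry $\psi(u)=\sqrt{2u}\,\big(u\hat\mu(u^2),\hat\nu(u^2)\big)$ into $L^2(\dd u;\RR^2)$,
\begin{equation}\label{eq:K}
K_s=-\frac\hbar4\partial_u^2+\frac{\hbar}{16u^2}\begin{pmatrix}3&0\\0&-1\end{pmatrix}+\frac{(u^2-a^2)^2-a^4}{\hbar}+M(u),
\qquad M(u)=\begin{pmatrix}0&-u\\-u&w\end{pmatrix}.
\end{equation}
Let $m_-\le0$ be the lower eigenvalue of $M(a)$, and let $\mathbf e$ be its positive unit eigenvector. For every $w$, the other eigenvalue is at least $m_-+2a$, and therefore $|\partial_a\mathbf e|\le1/(2a)$. For $w=\infty$ keep only the first component, with $m_-=0$. Set
\[
\xi=(u-a)\sqrt{a/\hbar},\qquad E_s=-\frac{a^4}{\hbar}+a+m_-,\qquad \Omega_s\propto\ee^{-2\xi^2}\eta(u/a)\,\mathbf e,\qquad\|\Omega_s\|=1 .
\]
Here $\eta\ge0$ is a smooth cutoff, supported in $(1/2,3/2)$ and equal to $1$ near $1$. We view $\Omega_s$ as a positive element of $\cM$ with no atom.

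\begin{lemma}\label{lem:gap}
There is a function $\varepsilon(s)$, tending to $0$ as $s\to-\infty$, such that for all sufficiently negative $s$, uniformly in $w\in(-\infty,\infty]$,
\[
\|(K_s-E_s)\Omega_s\|+\|\partial_s\Omega_s\|\le\varepsilon a,\qquad
(\psi,(K_s-E_s)\psi)\ge a\|\psi\|^2\quad\text{if }(\psi,\Omega_s)=0 .
\]
\end{lemma}

\begin{proof}
Apart from the term in $u^{-2}$, the operator $(K_s-E_s)/a$ equals
\[
-\tfrac14\partial_\xi^2+\xi^2(1+u/a)^2-1+\frac{M(a)-m_-}{a}+O(a^{-3/2}|\xi|),
\]
with an error that does not depend on $w$. The oscillator $-\frac14\partial_\xi^2+4\xi^2-1$ has spectrum $\{0,2,4,\dots\}$ and ground state $\ee^{-2\xi^2}$. Since $u/a=1+O(a^{-3/2}|\xi|)$ and $|\partial_sa|=1/(4a)$, the first bound follows.

For the second bound we use IMS localization~\cite{Simon}. Take $j_1^2+j_2^2=1$, with $j_1=1$ for $|\xi|\le R$ and $j_1=0$ for $|\xi|\ge2R$. The form of $(K_s-E_s)/a$ at $\psi$ is the sum of its values at $j_1\psi$ and $j_2\psi$, up to $O(R^{-2})\|\psi\|^2$. The derivative terms in Eq.~\eqref{eq:form} are nonnegative, so the value at $j_2\psi$ is at least $2\|j_2\psi\|^2$ for large $R$. The value at $j_1\psi$ is at least
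\[
2\|j_1\psi\|^2-2(j_1\psi,\Omega^0)^2-o(1)\|\psi\|^2\qquad(a\to\infty),
\]
where $\Omega^0$ is the normalized Gaussian without cutoff. Finally $(j_1\psi,\Omega^0)=(\psi,j_1\Omega^0-\Omega_s)$, and $\|j_1\Omega^0-\Omega_s\|$ is small when $R$ and then $a$ are large.
\end{proof}

Fix any $s_0<-1$ such that Lemma~\ref{lem:gap} holds with $\varepsilon\le1/10$ for $s\le s_0$. Let $\Phi^L$ be the solution started at $-L$ from a multiple of $\Omega_{-L}$ and normalized by
\begin{equation}\label{eq:norm}
(\Phi^L_{s_0},\Omega_{s_0})=1 .
\end{equation}
We write $w_-=\max(-w,0)$. In the next lemma, convergence means convergence against test functions in $\cS^2$, uniformly on bounded sets of test functions.

\begin{lemma}\label{lem:entrance}
As $L\to\infty$ the following hold.

(i) $\Phi^L_{s_0}$ converges to a nonzero positive pair $\Phi_{s_0}$, uniformly in $w\in(-\infty,\infty]$. Moreover $\|\Phi^L_{s_0}\|\le2$ and $|\Phi^L_{s_0}|\le C(1+w_-)^3$.

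(ii) For fixed $w$, the solution started from $(\delta_{y_L},0)$ and normalized as in Eq.~\eqref{eq:norm} has bounded mass at $s_0$, and it converges to the same limit.

(iii) There are numbers $\gamma_L(w)$ such that $(\partial_w-\sB-\gamma_L)\Phi^L_{s_0}\to0$, locally uniformly in $w\in\RR$.
\end{lemma}

\begin{proof}
\emph{Contraction.} For a solution $\Psi$ in $\cM$ on $[-L,s_0]$, write $\ee^{\int_{-L}^sE}\,\Psi_s=\alpha\,\Omega_s+r$ with $(r,\Omega_s)=0$, and let $\rho=\|r\|$. Lemma~\ref{lem:gap} gives
\[
|\alpha'|\le\varepsilon a(|\alpha|+\rho),\qquad \rho'\le-a\rho+\varepsilon a|\alpha| .
\]
While $\alpha\ne0$, the ratio $z=\rho/|\alpha|$ therefore satisfies
\begin{equation}\label{eq:z}
z'\le a\,[-z+\varepsilon(1+z+z^2)] .
\end{equation}
The cones $z\le1/2$ and $z\le1$ are thus forward invariant, and inside them $|\alpha'|\le a|\alpha|/5$. Whenever $\rho\ge|\alpha|$ we have instead $\rho'\le-\frac9{10}a\rho$. Since $\Phi^L$ starts with $z=0$, and $E_s\le-a^4/\hbar+a$,
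\begin{equation}\label{eq:growth}
\|\Phi^L_s\|\le\sqrt2\,\exp\int_s^{s_0}\big(E+a/5\big)\le C\ee^{-c|s|^3}.
\end{equation}

Now let $\gamma=(\Psi_{s_0},\Omega_{s_0})$. The solution $\Psi-\gamma\Phi^L$ has $\alpha=0$ at $s_0$. By invariance of the cone it has $\rho\ge|\alpha|$ on all of $[-L,s_0]$. Its initial value of $\rho$ is that of $\Psi$. Comparing the rates $\frac9{10}a$ and $\frac15a$, we get, uniformly in $w$,
\begin{equation}\label{eq:contract}
\|\Psi_s-\gamma\Phi^L_s\|\le\sqrt2\,\ee^{-\frac7{10}\int_{-L}^sa}\,\frac{\|\Psi_{-L}\|}{\|\Phi^L_{-L}\|}\,\|\Phi^L_s\|
\le C\ee^{-cL^{3/2}-c|s|^3}\,\frac{\|\Psi_{-L}\|}{\|\Phi^L_{-L}\|}.
\end{equation}
If $\gamma=1$ and $\Psi_{-L}$ is positive with $z\le1/2$, the last ratio is at most $3$. Indeed, the coordinates of $\Psi_{-L}$ then satisfy $|\alpha-\|\Phi^L_{-L}\||\le\rho\le\alpha/2$.

\emph{The atom.} Put $m(\Psi)=\langle\mu,\ee^{-y}\rangle$ for $\Psi=(\mu,\nu)$. For $\varphi_0\in\cS$, the function $\varphi_0-\varphi_0(0)\ee^{-y}$ vanishes at $0$, and so does $(\hbar y-V)\ee^{-y}$. The Cauchy--Schwarz inequality gives
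\begin{equation}\label{eq:atom}
|\langle\Psi,\varphi\rangle|\le C_\varphi\big(\|\Psi\|+|m(\Psi)|\big),\qquad
\Big|\frac{\dd}{\dd s}m(\Psi_s)\Big|\le C|s|\,\|\Psi_s\| .
\end{equation}
In the same way, for a positive solution the right side of Eq.~\eqref{eq:mass} is at most $C(|s|+w_-)^3\|\Psi_s\|$.

\emph{Proof of (i).} By Eq.~\eqref{eq:growth}, the initial mass of $\Phi^L$ is $O(\ee^{-cL^3})$. Integrating the mass inequality gives the bound on $|\Phi^L_{s_0}|$. For $L'>L$, Eqs.~\eqref{eq:growth} and~\eqref{eq:atom} give $m(\Phi^{L'}_{-L})=O(\ee^{-cL^3})$. Apply Eq.~\eqref{eq:contract} to $\Psi=\Phi^{L'}$, and then Eq.~\eqref{eq:atom} to $\Phi^{L'}-\Phi^L$. This shows that $\Phi^L_{s_0}$ is Cauchy, uniformly in $w$. The limit is nonzero because Eq.~\eqref{eq:norm} is a pairing with a function $\omega(w)\in\cS^2$.

\emph{Proof of (ii).} Take $a=a(-L)$ and run the evolution for a time $t=1/a$. In the variable $u$, the first two terms of Eq.~\eqref{eq:K} generate the Bessel kernels
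\[
\frac{\sqrt{uv}}{\tau}\,\ee^{-(u^2+v^2)/2\tau}I_n(uv/\tau),\qquad \tau=\frac{\hbar t}2,\quad n=1,0 .
\]
Both are bounded by the kernel with $n=0$, which is at most a constant times a Gaussian kernel of variance $\tau$. Also $V(s,u^2)-u-w_-\ge E_s-Ca$. Start from a unit point mass for $\psi_1$ at $\sqrt{y_L}$, where $\xi=o(1)$. The Feynman--Kac formula then bounds both components of $\ee^{\int E}\psi$ by $C\sqrt a\,\ee^{-c\xi^2}$.

Conversely, the paths that do not jump and remain in $|\xi|\le1$ give $\ee^{\int E}\int_{|\xi|\le1}\psi_1\,\dd u\ge c$. The first entry of $\mathbf e$ is at least $1/2$ for large $L$. Hence at time $-L+1/a$ we have $z\le C$, independently of $L$. By Eq.~\eqref{eq:mass}, the mass at that time is at most $\ee^{Ca}$ times the seminorm.

The preceding estimates extend from $\cM$ to such data, by approximation in seminorm and in total variation. Since $\varepsilon\to0$, Eq.~\eqref{eq:z} brings $z$ below $1/2$ before time $-L+1$, and $|\alpha'|\le a\alpha/5$ holds meanwhile. After normalization, the solution is therefore bounded in seminorm by $C\ee^{-c|s|^3}$, and its mass at time $-L+1/a$ is $O(\ee^{-cL^3})$. We conclude as in (i), comparing it with $\Phi^{L-1}$.

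\emph{Proof of (iii).} Write $\Phi^L_{-L}=N_L(w)\Omega_{-L}$. By Lemma~\ref{lem:lax}(i), $\Psi=(\partial_w-\sB-\partial_w\ln N_L)\Phi^L$ is a solution, with initial value $N_L(\partial_w-\sB)\Omega_{-L}$. For bounded $w$, both $\|\Psi_{-L}\|$ and $|m(\Psi_{-L})|$ are at most $L^CN_L$. Equations~\eqref{eq:growth}--\eqref{eq:atom} give $\Psi_{s_0}-\gamma\Phi^L_{s_0}\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
Let $\Phi_s=(\mu_s,\nu_s)$, $s\ge s_0$, be the solution issued from the limit $\Phi_{s_0}$, and put
\[
\tilde F(x,w)=\frac{\langle\mu_x,\chi_x\rangle}{\cZ(\Phi)} .
\]
By Lemma~\ref{lem:entrance}(ii), $\tilde F$ is the limit of the ratio~\eqref{eq:ratio}. It is thus independent of $s_0$, and so defined for all $x$. Since $f$ is positive and increasing, $\tilde F$ lies in $[0,1]$ and is nondecreasing in $x$. It remains to check Eqs.~\eqref{eq:BV} and~\eqref{eq:BC}.

\emph{The equation.} Differentiate the normalization $\langle\Phi^L_{s_0},\omega(w)\rangle=1$ with respect to $w$. Lemma~\ref{lem:entrance}(i) and (iii) show that $\gamma_L$ converges locally uniformly to the continuous function $\gamma=-\langle\Phi_{s_0},\sB^t\omega+\partial_w\omega\rangle$. The convergence in (iii) extends to every $s\ge s_0$, because $(\partial_w-\sB-\gamma_L)\Phi^L$ is a solution and the backward evolution preserves $\cS^2$. Hence
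\[
\Phi^*=(\mu^*,\nu^*)=\ee^{-\int_0^w\gamma}\,\Phi
\]
satisfies $\partial_w\Phi^*=\sB\Phi^*$.

By Lemma~\ref{lem:lax}(ii), $\langle\mu^*_x,\chi^T_x\rangle$ solves Eq.~\eqref{eq:BV} for $s_0<x<T$. Its locally uniform limit $\langle\mu_x^*,\chi_x\rangle$ is a weak solution, and hence a smooth one by parabolic regularity. Furthermore,
\[
\partial_w\langle\mu^*_s,\ee^{-\kappa y}\rangle=\langle\mu^*_s,y\ee^{-\kappa y}\rangle+(\hbar\kappa-w)\langle\nu^*_s,\ee^{-\kappa y}\rangle .
\]
By Lemma~\ref{lem:late} this tends to $0$ as $s\to\infty$, locally uniformly in $w$. So $\cZ(\Phi^*)$ does not depend on $w$, and $\tilde F$ solves Eq.~\eqref{eq:BV}.

\emph{The limit $w\to+\infty$.} On a bounded interval and for $w>0$, Eq.~\eqref{eq:mass} bounds both the mass of a positive solution and $w\int\langle\nu_s,1\rangle\,\dd s$ by a constant times the initial mass. By Duhamel's formula, $\mu_s$ then differs from its evolution without jumps by $O(1/w)$ in total variation.

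Since $\mathbf e\to(1,0)$, this shows that $\mu^L_{s_0}(w)\to\mu^L_{s_0}(\infty)$ for fixed $L$. The uniformity in Lemma~\ref{lem:entrance}(i) gives $\mu_{s_0}(w)\to\mu_{s_0}(\infty)$. Now apply the same estimate on $[s_0,T]$, and Eq.~\eqref{eq:Z} beyond $T$. We find that $\cZ(\Phi(w))\to\cZ(\Phi(\infty))>0$ and $\tilde F(x,w)\to\tilde F(x,\infty)$. Equation~\eqref{eq:Z} also gives $1-\tilde F(x,w)\le Cx\ee^{-x}$ for all large $x$ and $w$. This is the first boundary condition.

\emph{The limit $w\to-\infty$.} By monotonicity we may fix $x>s_0$. Equation~\eqref{eq:mass} and Lemma~\ref{lem:entrance}(i) give
\[
\langle\mu_x,\chi_x\rangle\le C|w|^3\,\ee^{|w|(x-s_0)} .
\]
Now $\mathbf e\to(0,1)$. Equation~\eqref{eq:norm} and the bound $\|\Phi^L_{s_0}\|\le2$ then force $\nu_{s_0}$ to give mass at least $c$ to a fixed compact set. Keep only the paths that stay in the state $\sigma=1$ until time $x+1$, jump once before $x+2$, and never jump again. They give $\cZ(\Phi)\ge c\,\ee^{|w|(x+1-s_0)}$. Hence $\tilde F(x,w)\le C|w|^3\ee^{-|w|}\to0$.

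By the uniqueness theorem of Ref.~\cite{BV}, $\tilde F=F$. This proves (b). It also gives $\tilde F(x,\infty)=F_\beta(\theta^{-2/3}x)$.

\emph{The limit process.} Let $\mathcal O$ be a bounded continuous functional of $Y|_{[s_0,\infty)}$, and take $w=\infty$ in Eq.~\eqref{eq:munu}. Then $\EE_L\mathcal O$ is the integral of
$\EE^0_{s_0,y}\big[\ee^{-\int_{s_0}^\infty V}\mathcal O\big]$ against the measure $\mu_{s_0}(\dd y)/\cZ$ of that solution. The integrand is continuous in $y$. It is bounded by $C\chi^0_{s_0}(y)$, which vanishes at infinity. By Lemma~\ref{lem:entrance}(ii), $\EE_L\mathcal O$ converges.

The limit is a mixture of the measures~\eqref{eq:gibbs} started at $(s_0,y)$. The limits for different $s_0$ are consistent and define $\PP$. Under this mixture, the right side of Eq.~\eqref{eq:mainTW} equals $\tilde F(x,\infty)$. This proves (a). \qed

\section{Perturbation theory around $\beta=2$}\label{sec:pert}
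In this section $\hbar>0$ is small, and the constants do not depend on it. We take $y_L=q(-L)^2$ and write
\[
Y(s)=q(s)^2+\sqrt\hbar\,X(s),\qquad X[h]=\int hX\,\dd s .
\]

\subsection{Size of the fluctuations}
We use two standard facts about the Feller diffusion started at $(t,y)$ with an added drift $2v(s)Y$~\cite{RY}. First, if it still dies out almost surely, Girsanov's theorem gives its density with respect to the driftless process:
\begin{equation}\label{eq:girs}
\exp\Big(-\frac{v(t)\,y}{\hbar}-\frac1\hbar\int_t^\infty(v'+v^2)\,Y\,\dd s\Big).
\end{equation}
Second, let $n(s)$ be its mean, so that $2v=n'/n$. Then $Y/n$ is a time-changed Feller diffusion, and the $j$th cumulant of $Y(s)$ is
\begin{equation}\label{eq:cum}
j!\;n(s)\Big(\hbar\,n(s)\int_t^s\frac{\dd s'}{n(s')}\Big)^{j-1}.
\end{equation}

Let $\QQ_{t,y}$ be the law obtained with $v=q'/q$. The process dies out because $\int^\infty q^{-2}=\infty$, and $v'+v^2=s+2q^2$. By Eq.~\eqref{eq:girs}, the measure~\eqref{eq:gibbs} started at $(t,y)$ is
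\begin{equation}\label{eq:tilt}
\frac{1}{\Theta(t,y)}\,\ee^{-\int_t^\infty X^2\dd s}\;\QQ_{t,y},
\end{equation}
where $\Theta(t,y)$ normalizes it. The same expression gives the conditional law after a stopping time.

\begin{lemma}\label{lem:fluct}
Let $A_\ell=\int_{-\ell}^\infty X^2\,\dd s$. For all small $\hbar$:

(i) $\PP(A_\ell>T)\le C\ee^{-T/2}$ for all large integers $\ell$ and all $T\ge C\ell^3$.

(ii) The laws of $X$ under $\PP$ form a tight family in $C(\RR)$, and $\EE X(s)^4\le C\ee^{-cs}$ for $s\ge0$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:theta}
-\ln\Theta(t,y)\le C_1\big[(1+|t|)^3+X(t)^2\big]\qquad\text{if }t\le0\text{ and }r:=y/q(t)^2\ge\tfrac12 .
\end{equation}
Let $\QQ'$ be the law with linear drift whose mean is $n(s)=q(s)^2[1+(r-1)(1+t-s)_+]$. Since $q$ decreases and $n\ge q^2/2$, the relative entropy of $\QQ'$ with respect to $\QQ_{t,y}$ is
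\[
\frac1{4\hbar}\int_t^{t+1}\big[\partial_s\ln(n/q^2)\big]^2\,n\,\dd s\le\frac{X(t)^2}{2q(t)^2}.
\]
By Eq.~\eqref{eq:cum}, the mean of $X(s)^2$ under $\QQ'$ is at most $(n-q^2)^2/\hbar+4(s-t)n^2/q^2$. Its integral over $s\ge t$ is at most $C[(1+|t|)^3+X(t)^2]$. Jensen's inequality bounds $-\ln\Theta$ by the sum of this integral and the entropy, which proves Eq.~\eqref{eq:theta}.

(i) Let $I_j=[-\ell-j-1,-\ell-j]$, and define
\[
T_0=T\ge4C_1(2+\ell)^3,\qquad T_{j+1}=T_j+\min\Big\{\frac{T_j}{4C_1},\ \frac{q(-\ell-j)^4}{4\hbar}\Big\}.
\]
For large $\ell$ and small $\hbar$, induction gives $T_j\ge4C_1(2+\ell+j)^3$ and $T_j\ge T+j$. Call a time in $I_j$ good if $Y\ge q^2/2$ and $X^2\le T_j/(4C_1)$ at that time. At all other times in $I_j$ we have $X^2\ge T_{j+1}-T_j$.

Work under $\PP_L$ with an integer $L>\ell$. The time $-L$ is good. Suppose that $A_\ell>T$, and let $j$ be the least index for which $I_j$ contains a good time. Then $A_{\ell+j}>T_j$. For each fixed $j$, apply Eqs.~\eqref{eq:tilt} and~\eqref{eq:theta} at the first good time in $I_j$. They bound the probability that this time exists and $A_{\ell+j}>T_j$ by $\ee^{-T_j}\ee^{T_j/2}$. Summing over $j$ proves the bound for $\PP_L$. It passes to $\PP$ because $A_\ell$ is lower semicontinuous.

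(ii) Fix a large $\ell$. By Eq.~\eqref{eq:cum} and Jensen's inequality under $\QQ_{t,y}$ itself, $-\ln\Theta(t,y)\le C(1+X(t)^2)$ for all $t\in I_0$ and $y\ge0$. If $A_{\ell+1}\le R$, then $X^2\le R$ somewhere in $I_0$. Hence, for large $R$ and any event $\mathcal E$ depending on $X|_{[-\ell,\infty)}$,
\[
\PP(\mathcal E)\le C\ee^{-R/2}+\ee^{CR}\sup_{t\in I_0,\ X(t)^2\le R}\QQ_{t,y}(\mathcal E).
\]
Under these measures $\dd X=2(q'/q)X\,\dd s+\sqrt{2Y}\,\dd B$. All moments are bounded on compact intervals, so the laws are tight. The inequality transfers tightness to $\PP$.

For $s\ge0$, Eq.~\eqref{eq:cum} also bounds the $2j$th moment of $X(s)$ under these measures by $C_jR^j\ee^{-s}$. Markov's inequality and an optimization over $R$ give
$\PP(|X(s)|>z)\le C_j(\ee^{-s}z^{-2j})^{\delta}$, with $\delta>0$ independent of $j$. Choose $j$ with $2j\delta>4$ and integrate over $z$.
\end{proof}

Call a function \emph{admissible} if it is locally bounded, decays faster than any power at $-\infty$, and grows at most polynomially at $+\infty$. For admissible $h$, Lemma~\ref{lem:fluct} shows that $X[h]$ and $\int|h|X^2\,\dd s$ are bounded in $L^2(\PP)$ uniformly in $\hbar$. It also shows that the contribution of large $|s|$ to them is uniformly small.

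\subsection{An exact identity}
Let $U$ be a Lipschitz function that vanishes near $-\infty$ and is nonnegative near $+\infty$. Let $\EE^U$ denote expectation for the probability measure proportional to $\ee^{-\int UY}\,\PP$. This tilt replaces $s$ by $S(s)=s+\hbar U(s)$ in the potential $V$.

Take $k\in C_c^\infty(\RR)$, and let $\phi$ be the inverse of $s\mapsto s+\epsilon k(s)$ for small $\epsilon$. Let $Y$ be a driftless Feller diffusion started to the left of the supports of $k$ and $U$. Then $\tilde Y=(Y\circ\phi)/\phi'$ is a Feller diffusion with linear drift, where
\[
v=-\frac{\phi''}{2\phi'}=\frac{\epsilon k''}2+O(\epsilon^2).
\]
A change of variables gives
\[
\int(S\tilde Y+\tilde Y^2)\,\dd s=\int\big[S(s+\epsilon k)(1+\epsilon k')^2\,Y+(1+\epsilon k')^3\,Y^2\big]\dd s .
\]
We can thus compute the mean of $\exp\big(-\hbar^{-1}\int(S\tilde Y+\tilde Y^2)\big)$ either from this formula or from Eq.~\eqref{eq:girs}. Differentiate both expressions at $\epsilon=0$; the term in $Y^2$ provides domination. After mixing over the starting point we obtain
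\begin{equation}\label{eq:SD0}
\EE^U\!\int\big[(k'''-4Sk'-2S'k)\,Y-6k'Y^2\big]\dd s=0 .
\end{equation}
For $S=s$, the deterministic function $q^2$ satisfies the same identity, since Eq.~\eqref{eq:PII} implies $(q^2)'''=4s(q^2)'+2q^2+6(q^4)'$. Subtracting, we find
\begin{equation}\label{eq:SD}
\EE^UX[\mathcal Tk]=\sqrt\hbar\;\EE^U\!\int\big[6k'X^2+(4Uk'+2U'k)\,Y\big]\dd s,
\qquad \mathcal Tk=k'''-4(s+3q^2)k'-2k .
\end{equation}
By truncation and mollification, Eq.~\eqref{eq:SD} extends to every $k\in C^3$ that is admissible together with its first three derivatives.

We can invert $\mathcal T$ explicitly. A direct computation with Eq.~\eqref{eq:PII} gives
\[
\mathcal Tk=\frac2q\,\mathcal L\Big(kq'-\frac12k'q\Big).
\]
Let $h$ be continuous, zero near $-\infty$, and of polynomial growth. Define
\[
k_h(s)=q(s)^2\int_{-\infty}^sq^{-3}\,G(qh)\,\dd t .
\]
Then $k_hq'-\frac12k_h'q=-\frac12G(qh)$, so $\mathcal Tk_h=-h$.

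The kernel $G$ is built from two solutions of $\mathcal L\varphi=0$. One behaves as $\Ai$ at $+\infty$. The other is $O(\ee^{-c|s|^{3/2}})$ at $-\infty$ and behaves as a multiple of $\mathrm{Bi}$ at $+\infty$. Consequently $G(qh)$ and its first two derivatives decay faster than any power at $-\infty$, and are bounded by $q$ times a polynomial at $+\infty$. So $k_h$ is allowed in Eq.~\eqref{eq:SD}. An integration by parts gives
\begin{equation}\label{eq:Gamma}
\int(4Uk_h'+2U'k_h)\,q^2\,\dd s=2\,\Gamma(U,h),\qquad \Gamma(U,h):=\int qU\;G(qh)\,\dd s .
\end{equation}

\subsection{Proof of Theorem~\ref{th:pert}}
Take $U=\alpha J$ with $0\le\alpha\le1$. By Jensen's inequality and Lemma~\ref{lem:fluct}, $\EE\,\ee^{-\int UY}\ge c$. All the bounds above therefore hold for $\EE^U$ too, uniformly in $\alpha$. Equations~\eqref{eq:SD} and~\eqref{eq:Gamma} give
\begin{equation}\label{eq:mean}
\EE^UX[h]=-\sqrt\hbar\,\Big[6\,\EE^U\!\int k_h'X^2\,\dd s+2\Gamma(U,h)+O(\sqrt\hbar)\Big].
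\end{equation}
In particular this mean tends to $0$.

Next, differentiate Eq.~\eqref{eq:SD}, with $k=k_h$, with respect to $U$ in a direction $h_1\in C_c^\infty$. The derivative of $\EE^U$ acts as $-\sqrt\hbar$ times the covariance with $X[h_1]$. Using the $L^2$ bounds, we obtain
\[
\mathrm{Cov}^U\big(X[h],X[h_1]\big)=2\,\Gamma(h_1,h)+O(\sqrt\hbar).
\]
By tightness and the moment bounds, $X$ has subsequential limits as $\hbar\to0$, and each limit is centered with covariance kernel $2q(s)G(s,t)q(t)$. Mercer's theorem and uniform integrability then give
\begin{equation}\label{eq:var}
\EE^U\!\int k_J'X^2\,\dd s\longrightarrow2\int k_J'(s)\,q(s)^2\,G(s,s)\,\dd s .
\end{equation}

By Theorem~\ref{th:main}(a), $\ln F(x,\infty)=-\int_0^1\dd\alpha\;\EE^{\alpha J}\int JY\,\dd s$. Insert Eqs.~\eqref{eq:mean} and~\eqref{eq:var} with $h=J$, and use bounded convergence in $\alpha$. As $\hbar\downarrow0$,
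\begin{equation}\label{eq:expansion}
\ln F(x,\infty)=-\int Jq^2\,\dd s+\hbar\Big[\Gamma(J,J)+12\int k_J'\,q^2\,G(s,s)\,\dd s\Big]+o(\hbar).
\end{equation}
Appendix~\ref{app:diff} shows that $F(x,\infty)$ is continuously differentiable in $(x,\theta)$ near $\theta=1$. The first term in Eq.~\eqref{eq:expansion} thus recovers the Tracy--Widom formula, and the bracket is the two-sided derivative $\partial_\theta\ln F(x,\infty)$ at $\theta=1$. Finally $F_\beta(x)=F(\theta^{2/3}x,\infty)$, $\partial_\beta=\frac12\partial_\theta$ and $(\ln F_2)'(x)=\int_x^\infty q^2$. The chain rule gives Eq.~\eqref{eq:oneloop}. \qed

\section{Conclusion}
For every $\beta>2$, the law of the largest eigenvalue during and after the absorption of the outlier is an average of the unitary expressions over a fluctuating Hastings--McLeod function. The physical time is the spectral parameter of a Lax pair, and $\beta$ enters only through the commutator $[y,p]=\beta/2-1$. This accounts for the appearance of Painlev\'e II at $\beta=2$, and it yields the first correction in $\beta-2$ to the Tracy--Widom law.

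Theorem~\ref{th:main} does not cover $\beta<2$. The operator identities behind Lemma~\ref{lem:lax} remain true for $\hbar<0$, but the diffusion~\eqref{eq:feller} no longer exists, and another realization of $y$ and $p$ is needed. We have also treated only one outlier at one time, and have computed the one-loop term only at $w=\infty$. It would be interesting to know whether several copies of Eq.~\eqref{eq:fg}, driven by the same process $Y$, describe several outliers.

\appendix

\section{Regularity of the evolution}\label{app:reg}
Up to a reversal and a rescaling of time, Eq.~\eqref{eq:chi}, the backward equation associated with $\sA^t$, and the first two equations in~\eqref{eq:dens} all have the form
\[
\partial_t\varphi=y\varphi''+D\varphi'+R(t,y)\varphi,\qquad R=-cy^2+yR_1+R_0 .
\]
Here $c>0$, the matrix $D$ is constant, diagonal and nonnegative, and the matrices $R_0,R_1$ are polynomial in $t$ and $w$. The topology of $\cS$ is generated by the norms
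\[
\|\varphi\|_m=\max_{j\le m}\,\sup_y\,(1+y)^{m-j}|\varphi^{(j)}(y)| .
\]

Let $P_t^d$ be the Markov semigroup of $y\partial_y^2+d\,\partial_y$, for $d\ge0$. The formula $P^d_t\ee^{-zy}=(1+zt)^{-d}\ee^{-zy/(1+zt)}$ gives $\partial_yP^d_t=P_t^{d+1}\partial_y$. Applying the generator gives $P^d_t(1+y)^{-n}\le\ee^{Ct}(1+y)^{-n}$. Hence $P^d_t$ has norm at most $\ee^{C_mt}$ for $\|\cdot\|_m$. For $t\le1$ the same is true of multiplication by $\ee^{tR}$ with frozen coefficients, because $|\ee^{tR}|\le\ee^{Ct}$ and $|\partial_y^i\ee^{tR}|\le C_it(1+y)^i$ for $i\ge1$.

The Trotter products that alternate these two operations are therefore bounded in every norm on bounded time intervals. They satisfy the integrated equation up to an error that vanishes with the step. Bounded subsets of $\cS$ are relatively compact, so a subsequence converges to a solution with $\|\varphi_t\|_m\le\ee^{C_mt}\|\varphi_0\|_m$, locally uniformly in $w$.

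It\^o's formula identifies the backward solutions with their Feynman--Kac expressions. Pairing with them identifies any forward solution in $\cM$ with the one given by the kernel. This proves uniqueness. Smoothness in $t$ follows from the equation, and smoothness in $w$ from Duhamel's formula.

\section{Differentiability in $\beta$}\label{app:diff}
By Theorem 1.7(i) of Ref.~\cite{BV}, after rescaling, $F(x,\infty)$ is the probability that the diffusion
\[
\dd Z=(x+\theta t-Z^2)\,\dd t+\sqrt2\,\dd B,\qquad Z(0)=+\infty,
\]
never explodes to $-\infty$. Let $\pi_n(x,\theta)$ be the probability that the explosion occurs in $(n,n+1]$. This event is determined by the path $\sqrt2B(t)+xt+\theta t^2/2$ on $[0,n+1]$. By the Cameron--Martin formula and the Cauchy--Schwarz inequality, $\pi_n$ is smooth, with $|\nabla\pi_n|\le C(1+n)^{3/2}\pi_n^{1/2}$. Since $F(x,\infty)=1-\sum_n\pi_n$, it suffices to prove that $\pi_n\le C\ee^{-c\sqrt n}$, uniformly for bounded $x$ and $\theta\in[1/2,2]$.

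For large $t$ put $r=\sqrt{x+\theta t}$, and let $\mathcal G=\partial_t+\partial_Z^2+(r^2-Z^2)\partial_Z$. With $\Delta=Z+r$ and $\psi(\Delta)=1-(1+\Delta^2)^{-1/4}$,
\[
\mathcal G\psi=\psi''+r'\psi'+\tfrac12\Delta^2(2r-\Delta)(1+\Delta^2)^{-5/4}.
\]
For $Z\le0$ we have $2r-\Delta\ge\sqrt{r|\Delta|}$. The last term is then nonnegative, and it is at least $c\sqrt r$ outside a fixed neighborhood of $\Delta=0$. Since $\psi''(0)=1/2$, we get $\mathcal G\psi\ge1/4$ for $Z\le0$ and large $t$. The mean exit time from $(-\infty,0)$ is therefore at most $4$. By the Markov property, $Z$ stays in this interval throughout $[n/2,n]$ with probability at most $C\ee^{-cn}$.

Next, $\mathcal G\ee^{-Z}=(1+Z^2-r^2)\ee^{-Z}\le C\ee^{-r/2}$ for $Z\ge1-r$, and this bound is integrable in $t$. By optional stopping, a path with $Z\ge0$ at a time $t\ge n/2$ later reaches the curve $Z=1-r$ with probability at most $C\ee^{-r(n/2)}$. An explosion after time $n$ requires one of these two events. Hence $\pi_n\le C\ee^{-c\sqrt n}$.

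\end{document}
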